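\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\K}{\mathbf{K}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\UOT}{\operatorname{UOT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}

\title{An Elementary Proof of the Error Bound\\ for the Sparsified Sinkhorn Algorithm}
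\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-Sink} method of Li, Yu, Li, and Meng speeds up entropic optimal transport by running the Sinkhorn algorithm on a random sparse sketch of the kernel matrix. Its error bound was derived from a spectral norm theorem for random matrices and a perturbation argument that inverts both the kernel and the sketch. We give a short proof that examines only the row and column sums of one random matrix. Its tools are Chebyshev's inequality, the scalar Chernoff bound, and the tangent inequality for a concave function. The same proof covers unbalanced transport. We also point out that the spectral condition of the original theorem cannot hold for large sample sizes, and that the cost reported by the algorithm exceeds the optimal value of the sparsified problem by an explicit bias. For this optimal value, our proof gives a two-sided bound at the original rate under a weaker condition, which can hold for every sample size.
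\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other. In computations it is usually regularized by an entropy term \citep{cuturi2013}, which reduces it to matrix scaling \citep{sinkhorn1967}. Unbalanced optimal transport (UOT) admits the same treatment \citep{chizat2018}. See \citet{peyre2019} for an overview.

For measures on $n$ points, each Sinkhorn iteration multiplies by an $n\times n$ kernel matrix $\K$, and several methods replace $\K$ by a cheaper matrix. \citet{altschuler2019} use a low-rank approximation. The \textsc{Spar-Sink} method of \citet{li2023} uses an unbiased random sketch $\tK$ with about $s$ non-zero entries. Their main theorem bounds the resulting error in the entropic OT cost by a multiple of $\sqrt{n^{3-2\alpha}/s}$, where $n^\alpha$ measures the spectral norm of $\K$.

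The original proof is spectral. It bounds $\|\tK-\K\|_2$ by a theorem of \citet{achlioptas2007}, which rests on the trace method of \citet{furedi1981}. It then transfers this bound to the dual objective through $\K^{-1}$, $\tK^{-1}$, and nuclear norm estimates, so it must also control the condition number of the sketch. The recent analysis of the semi-relaxed problem by \citet{ouyang2026} assumes no bound on the condition number, but it too relies on a spectral norm estimate for the sketch.

In this paper, we prove the theorem without random matrix theory or matrix inversion. We evaluate the sparsified dual objective and its gradient at one deterministic point, the optimizer of the dense problem. Both are determined by $2n$ sums of independent random variables, and concavity then bounds the sparsified maximum. The argument needs only a lower bound on the column sums of $\K$, which follows from the original spectral condition in one line. This weakening matters, because the spectral condition itself turns out to be unsatisfiable for large $n$.

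The ingredients have precedents. \citet[Lemma~2]{dvurechensky2018} bound the dual gap of a Sinkhorn iterate by its $\ell_1$ marginal error times the range of the potentials, and our Lemma~\ref{lem:tangent} adapts their argument. \citet{rigollet2022} and \citet{stromme2023} avoid uniform deviation bounds in statistical entropic OT by evaluating the empirical gradient at the population potentials. \citet{landa2020} and \citet{duan2026} study a random matrix by rescaling it with the Sinkhorn factors of its mean. Our contribution is to show that these ideas suffice for \textsc{Spar-Sink}, with no logarithmic loss and with assumptions on the row potentials alone.

Section~\ref{sec:background} recalls the OT and UOT problems, and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states the results and discusses their conditions. Section~\ref{sec:conclude} concludes, and the Appendix contains the complete proofs.

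\section{Background}\label{sec:background}

We keep the notation of \citet{li2023}. The probability simplex in $\RR^n$ is $\Delta^{n-1}$, and $\osc(\vx)=\max_i x_i-\min_i x_i$. The largest and smallest singular values of $\K$ are $\|\K\|_2$ and $\lambda_{\min}(\K)$, and their ratio is the condition number. Exponentials and the product $\odot$ act entrywise. We write $H(\T)=-\sum_{i,j}T_{ij}(\log T_{ij}-1)$ and $\KL(\vx\|\vy)=\sum_i\{x_i\log(x_i/y_i)-x_i+y_i\}$, with $0\log0=0$.

Fix a non-negative $n\times n$ cost matrix $\C$ and $\eps>0$. The kernel $\K=\exp(-\C/\eps)$ has entries in $[0,1]$. The source and target weights are $\va$ and $\vb$. We take all $b_j>0$, since a column with $b_j=0$ carries no mass and can be omitted from every sum below.

\subsection{Entropic Optimal Transport}

For $\va,\vb\in\Delta^{n-1}$, let $\mathcal U(\va,\vb)$ be the set of non-negative matrices with row sums $\va$ and column sums $\vb$. The entropic cost $\OT_\eps(\va,\vb)$ is the minimum of $\langle\T,\C\rangle-\eps H(\T)$ over $\mathcal U(\va,\vb)$. By duality \citep[Chap.~4]{peyre2019}, it equals the maximum of the concave function\footnote{Our dual objectives differ from those of \citet{li2023} by additive constants, so the maximizers are the same.}
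\begin{equation}\label{eq:dual}
f(\al,\be)=\va^\top\al+\vb^\top\be-\eps\,(e^{\al/\eps})^\top\K\,e^{\be/\eps},\qquad \al,\be\in\RR^n.
\end{equation}
A maximizer $(\al^*,\be^*)$ gives the optimal plan
\begin{equation}\label{eq:plan}
\T^*=\diag(e^{\al^*/\eps})\,\K\,\diag(e^{\be^*/\eps}).
\end{equation}

\subsection{Entropic Unbalanced Optimal Transport}

Let $\lambda>0$, and allow $\va$ and $\vb$ to have different masses. The cost $\UOT_{\lambda,\eps}(\va,\vb)$ is the minimum of
\[
\langle\T,\C\rangle+\lambda\KL(\T\one\|\va)+\lambda\KL(\T^\top\one\|\vb)-\eps H(\T)
\]
over all non-negative $\T$. By duality \citep{chizat2018}, it equals the maximum of the concave function
\begin{equation}\label{eq:dual-u}
f_u(\al,\be)=\lambda\va^\top(\one-e^{-\al/\lambda})+\lambda\vb^\top(\one-e^{-\be/\lambda})-\eps\,(e^{\al/\eps})^\top\K\,e^{\be/\eps}.
\end{equation}
The optimal plan again has the form \eqref{eq:plan}. By stationarity, its row sums are $\va\odot e^{-\al^*/\lambda}$ and its column sums are $\vb\odot e^{-\be^*/\lambda}$.

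\section{The Sparsified Algorithm}\label{sec:method}

Given a budget $s$ and sampling probabilities $p_{ij}$, put $p^*_{ij}=\min(1,sp_{ij})$. \textsc{Spar-Sink} draws the entries of $\tK$ independently, setting $\widetilde K_{ij}=K_{ij}/p^*_{ij}$ with probability $p^*_{ij}$ and $\widetilde K_{ij}=0$ otherwise. Only a lower bound on $p^*_{ij}$ enters the analysis.

Let $\tilde f$ be \eqref{eq:dual} with $\tK$ in place of $\K$, and let $(\bar\al,\bar\be)$ be a maximizer of $\tilde f$. As in the original analysis, the Sinkhorn iterations are run to convergence. They produce the plan
\[
\tT=\diag(e^{\bar\al/\eps})\,\tK\,\diag(e^{\bar\be/\eps})\in\mathcal U(\va,\vb).
\]
Two numbers are attached to this plan: the optimal value of the sparsified problem and the cost that the algorithm reports,
\[
\tV=\tilde f(\bar\al,\bar\be)\qquad\text{and}\qquad\widetilde{\OT}_\eps(\va,\vb)=\langle\tT,\C\rangle-\eps H(\tT).
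\]
On the support of $\tT$ we have $C_{ij}+\eps\log\widetilde T_{ij}=\bar\alpha_i+\bar\beta_j+\eps\log(1/p^*_{ij})$. Multiplying by $\widetilde T_{ij}$ and summing gives
\begin{equation}\label{eq:bias}
\widetilde{\OT}_\eps(\va,\vb)=\tV+\eps\sum_{i,j}\widetilde T_{ij}\log(1/p^*_{ij}).
\end{equation}

For UOT, we define $\tilde f_u$, $(\bar\al,\bar\be)$, $\tT$, and $\tV_u$ from \eqref{eq:dual-u} in the same way. The reported cost $\widetilde{\UOT}_{\lambda,\eps}(\va,\vb)$ is the primal UOT objective at $\tT$. Stationarity gives
\[
\lambda\KL(\tT\one\|\va)=\lambda\va^\top(\one-e^{-\bar\al/\lambda})-\bar\al^\top\tT\one,
\]
and likewise for the columns. Hence \eqref{eq:bias} also relates $\widetilde{\UOT}_{\lambda,\eps}(\va,\vb)$ to $\tV_u$.

\section{Theoretical Results}\label{sec:theory}

We begin with the main theorem of \citet{li2023}, in the form given in their arXiv text and with an explicit constant. The potential $\bar\al$ is random. An assumption on it means that it exists and satisfies the stated bound, either surely or with probability tending to one.

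\begin{theorem}[{\citealp[Theorem~1]{li2023}}]\label{thm:main}
Let $\alpha\in(1/2,1]$ and $c_1,c_2,c_3,c_4,c_\alpha>0$ be constants. Assume that
\begin{enumerate}
\item[(i)] $\|\K\|_2\ge n^\alpha/c_1$, and $\K$ has condition number at most $c_2$;
\item[(ii)] $p^*_{ij}\ge c_3s/n^2$ for all $i,j$;
\item[(iii)] $s\ge c_4n^{3-2\alpha}\log^4(2n)$;
\item[(iv)] $\osc(\al^*)\le c_\alpha\eps$ and $\osc(\bar\al)\le c_\alpha\eps$.
\end{enumerate}
Then, with probability tending to one as $n\to\infty$,
\[
\widetilde{\OT}_\eps(\va,\vb)\le\OT_\eps(\va,\vb)+c_5\,\eps\sqrt{n^{3-2\alpha}/s},
\qquad c_5=\frac{(5+4c_\alpha)\,e^{c_\alpha/2}\,c_1c_2}{\sqrt{c_3}}.
\]
\end{theorem}

The original statement also assumes $n\|\va\|_\infty\le c_a$ and that $\K$ is symmetric positive definite. We need neither assumption.

Condition (i) calls for comment. Since $0\le K_{ij}\le1$, and every column of $\K$ has Euclidean norm at least $\lambda_{\min}(\K)$, it implies
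\begin{equation}\label{eq:columns}
n\ \ge\ \sum_iK_{ij}\ \ge\ \sum_iK_{ij}^2\ \ge\ \lambda_{\min}(\K)^2\ \ge\ \frac{n^{2\alpha}}{(c_1c_2)^2}\qquad\text{for every }j.
\end{equation}
Thus (i) fails as soon as $n^{2\alpha-1}>(c_1c_2)^2$. Read literally, Theorem~\ref{thm:main} is therefore vacuously true, and that observation says nothing about sparsification. We derive it instead from the following finite-sample result, which has no such defect.

\begin{theorem}\label{thm:finite}
Assume (ii), assume $\osc(\al^*)\le c_\alpha\eps$, and let $\kappa>0$ satisfy
\begin{equation}\label{eq:kappa}
\sum_iK_{ij}\ge\kappa\max(1,nb_j)\qquad\text{for every }j.
\end{equation}
Put $\theta=e^{c_\alpha}n^2/(c_3\kappa s)$. Outside an event of probability at most $2/n+2ne^{-1/(12\theta)}$, we have
\[
\bigl|\tV-\OT_\eps(\va,\vb)\bigr|\le4(1+c_\alpha)\,\eps\sqrt\theta
\]
whenever $\tilde f$ has a maximizer with $\osc(\bar\al)\le c_\alpha\eps$.
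\end{theorem}

By \eqref{eq:columns}, condition (i) implies \eqref{eq:kappa} with $\kappa=n^{2\alpha-1}/(c_1c_2)^2$, which gives the rate of Theorem~\ref{thm:main}. Unlike (i), condition \eqref{eq:kappa} is easy to meet. If $n\|\vb\|_\infty$ is bounded and the column sums of $\K$ are of order $n^\alpha$, then $\kappa$ can be taken of order $n^\alpha$. The rate is then $\sqrt{n^{2-\alpha}/s}$, which is at most $\sqrt{n^{3-2\alpha}/s}$. Bounded costs with fixed $\eps$ correspond to $\alpha=1$. The failure probability is at most $4/n$ once $\theta\le1/(24\log n)$, so a suitable multiple of $\log n$ can replace the factor $\log^4(2n)$ in (iii).

An example, not used in the proofs, shows why Theorem~\ref{thm:finite} concerns $\tV$. Take $\C=\mathbf 0$, uniform $\va$ and $\vb$, $p^*_{ij}=s/n^2$, and $s=n\log^4(2n)$. Then $\al^*$ is constant and $\kappa=n$. The sketch is a multiple of the adjacency matrix of a random bipartite graph with mean degree $\log^4(2n)$. With probability tending to one, the ratio of its largest to its smallest row scaling factor is bounded \citep[Theorem~1.7 and Section~4.1.4]{kwok2019}. So conditions (i)--(iv) hold, except for the bound on the condition number. Theorem~\ref{thm:finite} gives $|\tV-\OT_\eps(\va,\vb)|=O(\eps/\log^2n)$, while \eqref{eq:bias} gives
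\[
\widetilde{\OT}_\eps(\va,\vb)=\tV+\eps\log(n^2/s).
\]
Here $\tV$ is consistent and the reported cost is not. The bias fits within the bound of Theorem~\ref{thm:main} only because (i) is so restrictive. The original proof compares dual values and does not treat this term, and \citet{ouyang2026} state their guarantee for the analogue of $\tV$.

Our argument also gives the unbalanced result.

\begin{theorem}[{\citealp[Theorem~2]{li2023}}]\label{thm:uot}
Let $\va\in\Delta^{n-1}$ and assume (i)--(iii). Assume also that $\eps/\lambda\le c_6$ and that the UOT potentials satisfy $\|\al^*\|_\infty,\|\bar\al\|_\infty\le c_u\eps$, for constants $c_6,c_u>0$. Then, with probability tending to one,
\[
\widetilde{\UOT}_{\lambda,\eps}(\va,\vb)\le\UOT_{\lambda,\eps}(\va,\vb)+c_8\,\eps\sqrt{n^{3-2\alpha}/s},
\qquad c_8=\frac{(5+8c_u)\,e^{(1+c_6)c_u}\,c_1c_2}{\sqrt{c_3}}.
\]
\end{theorem}

The comment on (i) applies here too. The proof passes through a two-sided bound \eqref{eq:uot-value} for $\tV_u$. In place of (i), that bound needs only \eqref{eq:kappa}, with $\vb$ replaced by the normalized column sums of $\T^*$.

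\section{Concluding Remarks}\label{sec:conclude}

The error of the sparsified optimal value is controlled by how well sampling preserves the marginals of the optimal plan. Scalar concentration and concavity therefore suffice for the OT and UOT bounds of \citet{li2023}. We have kept their assumption on the random potential $\bar\al$, which enters our estimate only linearly. Identity \eqref{eq:bias} also suggests reporting $\tV$, which takes one extra pass over the sampled entries.

\appendix
\section{Technical Details}

All proofs concern the sketch rescaled by the \emph{dense} potentials, together with its row and column sums:
\[
\W=\diag(e^{\al^*/\eps})\,\tK\,\diag(e^{\be^*/\eps}),\qquad\hat\va=\W\one,\qquad\hat\vb=\W^\top\one.
\]
The entries $W_{ij}$ are independent, take values in $\{0,T^*_{ij}/p^*_{ij}\}$, and have means $T^*_{ij}$.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:finite}}

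We use two lemmas. The first says that $\W$ has nearly the right marginals.

\begin{lemma}\label{lem:marginals}
Let $\va,\vb\in\Delta^{n-1}$. Let $\W$ have independent entries with $\E\W\in\mathcal U(\va,\vb)$ and $0\le W_{ij}\le\theta\min(b_j,1/n)$. Put $\eta=2\sqrt\theta$. With probability at least $1-2/n-2ne^{-1/(12\theta)}$,
\begin{equation}\label{eq:event}
\|\hat\va-\va\|_1\le\eta,\qquad\|\hat\vb-\vb\|_1\le\eta,\qquad|\hat b_j-b_j|\le b_j/2\quad\text{for every }j.
\end{equation}
\end{lemma}

\begin{proof}
The variables $D_i=|\hat a_i-a_i|$ are independent, and
\[
\sum_i\E D_i^2=\sum_{i,j}\operatorname{Var}W_{ij}\le\sum_{i,j}\E W_{ij}^2\le\frac\theta n\sum_{i,j}\E W_{ij}=\frac\theta n.
\]
So $\sum_iD_i$ has variance at most $\theta/n$ and, by the Cauchy--Schwarz inequality, mean at most $\sqrt\theta$. By Chebyshev's inequality, it exceeds $2\sqrt\theta$ with probability at most $1/n$. The same argument applies to $\|\hat\vb-\vb\|_1$.

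The Chernoff bound states that a sum $X$ of independent $[0,1]$-valued variables with $\E X=\mu$ satisfies $\mathbb P(|X-\mu|>\mu/2)\le2e^{-\mu/12}$ \citep[Theorem~1.1]{dubhashi2009}. Apply it to each $X=\hat b_j/(\theta b_j)$, for which $\mu=1/\theta$, and take a union bound.
\end{proof}

The second lemma is deterministic. It turns marginal errors into an error in the optimal value.

\begin{lemma}\label{lem:tangent}
If \eqref{eq:event} holds and $(\bar\al,\bar\be)$ maximizes $\tilde f$, then
\[
\bigl|\tilde f(\bar\al,\bar\be)-f(\al^*,\be^*)\bigr|\le2\eta\,\bigl(\eps+\|\bar\al-\al^*\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
Put $\vx=\bar\al-\al^*$ and $\vy=\bar\be-\be^*$. Stationarity of $\tilde f$ in $\beta_j$ reads
\begin{equation}\label{eq:stationary}
b_j=e^{y_j/\eps}\sum_iW_{ij}\,e^{x_i/\eps}.
\end{equation}
Since $\sum_iW_{ij}=\hat b_j$ is within a factor of $2$ of $b_j$, this gives $\|\vy\|_\infty\le\|\vx\|_\infty+\eps\log2$.

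At the point $(\al^*,\be^*)$, the definitions give
\[
|\tilde f-f|=\eps\,\Bigl|\sum_i(a_i-\hat a_i)\Bigr|\le\eps\eta,\qquad\nabla\tilde f=(\va-\hat\va,\ \vb-\hat\vb).
\]
The concave function $\tilde f$ lies below its tangent plane at this point, so
\[
0\le\tilde f(\bar\al,\bar\be)-\tilde f(\al^*,\be^*)\le(\va-\hat\va)^\top\vx+(\vb-\hat\vb)^\top\vy\le\eta\,(2\|\vx\|_\infty+\eps).
\]
Adding the two estimates proves the lemma.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By \eqref{eq:plan}, the bound on $\osc(\al^*)$, and \eqref{eq:kappa},
\begin{equation}\label{eq:flat}
T^*_{ij}=b_j\,\frac{e^{\alpha_i^*/\eps}K_{ij}}{\sum_le^{\alpha_l^*/\eps}K_{lj}}
\le\frac{e^{c_\alpha}\,b_j}{\sum_lK_{lj}}
\le\frac{e^{c_\alpha}}{\kappa}\min(b_j,1/n).
\end{equation}
By (ii), $W_{ij}\le T^*_{ij}/p^*_{ij}\le\theta\min(b_j,1/n)$, so Lemma~\ref{lem:marginals} applies. A shift $(\al,\be)\mapsto(\al+t\one,\be-t\one)$ changes none of $f$, $\tilde f$, and $\W$. We may therefore center $\al^*$ and $\bar\al$ so that each has infinity norm at most $c_\alpha\eps/2$. Lemma~\ref{lem:tangent} then gives the bound $4\sqrt\theta\,(\eps+c_\alpha\eps)$.
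\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=n^{2\alpha-1}/(c_1c_2)^2$. Then \eqref{eq:columns} says that $n\ge\sum_iK_{ij}\ge n\kappa$, so \eqref{eq:kappa} holds and $\kappa\le1$. Theorem~\ref{thm:finite} applies with
\[
\theta=\frac{e^{c_\alpha}(c_1c_2)^2}{c_3}\cdot\frac{n^{3-2\alpha}}{s}.
\]
By (iii), $\theta=O(\log^{-4}n)$, so the failure probability tends to zero. By (ii) and $\kappa\le1$, we have $1/p^*_{ij}\le\theta$. Since $\tT$ has mass one, the last term of \eqref{eq:bias} is at most $\eps\log\theta\le\eps\sqrt\theta$. (This is the step that uses the restrictiveness of (i).) Hence
\[
\widetilde{\OT}_\eps(\va,\vb)-\OT_\eps(\va,\vb)\le(5+4c_\alpha)\,\eps\sqrt\theta=c_5\,\eps\sqrt{n^{3-2\alpha}/s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uot}}

\begin{proof}
Let $\bm r=\va\odot e^{-\al^*/\lambda}$ and $\bm q=\vb\odot e^{-\be^*/\lambda}$ be the marginals of $\T^*$, and let $m$ be its mass. Since $\va\in\Delta^{n-1}$ and $\|\al^*\|_\infty/\lambda\le c_6c_u$, we have $m\le e^{c_6c_u}$. The mass of $\tT$ obeys the same bound.

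Take $\kappa$ as in the proof of Theorem~\ref{thm:main}, and put $\theta=e^{2c_u}n^2/(c_3\kappa s)$. By \eqref{eq:columns}, condition \eqref{eq:kappa} holds with $\bm q/m$ in place of $\vb$. Since $\osc(\al^*)\le2c_u\eps$, the computation \eqref{eq:flat} gives $W_{ij}/m\le\theta\min(q_j/m,1/n)$. Apply Lemma~\ref{lem:marginals} to $\W/m$. By (iii), with probability tending to one, \eqref{eq:event} holds with $(\bm r,\bm q)$ in place of $(\va,\vb)$ and with $\eta=2m\sqrt\theta$.

We now repeat the proof of Lemma~\ref{lem:tangent} for the concave function $\tilde f_u$. Equation \eqref{eq:stationary} becomes
\[
q_j=e^{(1+\eps/\lambda)\,y_j/\eps}\sum_iW_{ij}\,e^{x_i/\eps},
\]
which gives the same bound on $\|\vy\|_\infty$ because $1+\eps/\lambda\ge1$. At $(\al^*,\be^*)$, we have $\tilde f_u-f_u=\eps\sum_i(r_i-\hat a_i)$ and $\nabla\tilde f_u=(\bm r-\hat\va,\bm q-\hat\vb)$. The conclusion of the lemma follows as before, and $\|\vx\|_\infty\le2c_u\eps$ yields
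\begin{equation}\label{eq:uot-value}
\bigl|\tV_u-\UOT_{\lambda,\eps}(\va,\vb)\bigr|\le4(1+2c_u)\,e^{c_6c_u}\,\eps\sqrt\theta.
\end{equation}
Finally, $\kappa\le1$ again gives $1/p^*_{ij}\le\theta$, so the last term of \eqref{eq:bias} is at most $e^{c_6c_u}\eps\sqrt\theta$. Adding it to \eqref{eq:uot-value} gives the constant $c_8$.
\end{proof}

\end{document}
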